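# THE OPTIMAL SUPPORT-CONDITIONED RECOVERY RATE: A BIRTHDAY LAW FOR VERY WIDE DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many of its supports can a dictionary recover when its directions may be chosen freely? We study the largest fraction of $s$-element supports on which $K$ unit vectors in $\mathbb R^d$ can satisfy Tropp's exact-recovery condition. Let $d\to\infty$ with $s\le d/\log^3 d$. The optimum tends to one when $s\log K\le d/200$. We prove that it equals the birthday probability $e^{-s^2/(2d)}+o(1)$ as soon as $s\log K/d\to\infty$, however large $K$ then becomes. The number of features that can be stored at a fixed rate $p\in(0,1)$ therefore has a sharp transition at $s\sim\sqrt{2d\log(1/p)}$. It is infinite below the transition and $\exp(\Theta(d/s))$ above it, with no logarithmic loss in the exponent. The obstruction assumes nothing about coherence, separation, or recovery margin. Its proof combines a Turán-type count with an entropy bound in which the dictionary generates its own self-similar noise. The results concern the exact-recovery condition, which is sufficient but not necessary for basis pursuit.

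## 1 INTRODUCTION

Allowing a dictionary to fail on some supports changes the question of how many features it can hold. Anonymous (2026), which we call the source paper, proposes to audit superposed features through the rate $\mathcal R_\nu(W)$. This is the probability that a support drawn from a law $\nu$ satisfies the exact-recovery condition (ERC) in the dictionary $W$. The source paper bounds this rate from below by a coherence certificate.

Its two capacity results concern other quantities. Its Theorem 3.3 limits the width at which worst-case coherence certifies recovery. Its Theorem H.1 exhibits a positive plateau, as the width grows, for an index that ignores inactive atoms and so does not imply recovery. Neither says how large the recovery rate itself can be.

The answer is far from what the certificates suggest. Take uniform supports of size $s=\lceil 2\sqrt d\,\rceil$.

- The worst-case certificate is impossible beyond roughly $16d/15$ features.
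- The support-specific certificate holds on a vanishing fraction of supports once $K\ge 3d$.
- The optimal recovery rate is $1-o(1)$ up to $K=e^{\sqrt d/400}$.
- Once $\log K/\sqrt d\to\infty$, the optimal rate is $e^{-2}+o(1)$, and adding features does not lower it further.

The last value is the limiting probability that $s$ balls thrown into $d$ bins land in distinct bins. It is attained by giving almost every coordinate its own arc of features and accepting failure when two active features share an arc. The main work is to show that no arrangement does asymptotically better, and that this already holds just beyond the scale $\log K\asymp d/s$.

We make three contributions. First, we prove the birthday obstruction for every unit-column dictionary with $\log K\gg d/s+\log^3d$. Second, for $s\le d/\log^3d$ we match it by a construction, which locates the capacity transition with its exact constant. Third, we determine the optimal rate for support laws that combine a moderate set of arbitrarily dependent features with a very large exchangeable set of rare ones.

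**Appendix map.** Section A fixes notation and Section B collects auxiliary lemmas. Section C proves the counting bound and Section D the entropy bound. Section E deduces the results of the main text.

## 2 RELATED WORK

**Feature superposition.** Garg et al. (2026) show that reading every sparse input with one linear map requires dimension nearly quadratic in the sparsity. Ivanitskiy et al. (2026) recover random supports with binary coefficients up to sparsity of order $d/\log K$, and Vompa (2026) gives high-probability guarantees for linear readout. The rate $\mathcal R_\nu$ mixes these quantifiers: the support is random, but the guarantee covers all coefficients on it.

**Sparse recovery.** The ERC holds exactly when orthogonal matching pursuit selects no wrong atom on any signal spanned by the support, with ties counted as errors (Tropp, 2004). The same is true for orthogonal least squares (Soussen et al., 2013). The ERC is also the strict irrepresentable condition of Zhao and Yu (2006), imposed for all sign patterns. Our theorems therefore apply to these criteria too.

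Work on random subdictionaries gives sufficient conditions for recovery on typical supports (Tropp, 2008; Barg et al., 2013). Lower bounds of order $s\log(K/s)$ are known when recovery is stable (Do Ba et al., 2010; Price and Woodruff, 2011), and Linial and Novik (2006) treat basis pursuit on every support. Our setting has neither hypothesis, and a bound of that order is false in it.

**Extremal geometry.** The closest antecedent concerns pairs. Two points of a set form a double-normal pair if the set lies between the hyperplanes through them perpendicular to their difference. Every pair satisfying the ERC is double-normal. Pach and Swanepoel (2015) show that the limiting maximum density of double-normal pairs is $1-1/k(d)$, with $d-O(\log d)\le k(d)\le d-1$. Kupavskii (2014) sharpens the upper bound. Our construction adapts the Pach–Swanepoel idea of placing rapidly converging sequences on arcs with private coordinates.

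Their upper bound, together with our Lemma B.2 and standard clique counting, would give a birthday obstruction in the limit $K\to\infty$ with $d$ fixed. No argument about pairs alone reaches our range, because random dictionaries with $e^{cd}$ atoms satisfy the ERC on every pair. For $s\asymp\sqrt d$, our obstruction begins at $\log K\asymp\sqrt d$.

**Borrowed techniques.** We use maximum-volume bases, as in Awerbuch and Kleinberg (2008), and high-degree deletion for counting independent sets (Kleitman and Winston, 1982). We also use hyperplane hashing (Charikar, 2002) and the sparse code underlying Count-Min (Cormode and Muthukrishnan, 2005). Bounding recovery through a noisy channel follows Price and Woodruff (2011). Comparing entropy across scales is familiar from the study of self-similar measures (Hochman, 2014).

## 3 OPTIMAL SUPPORT-CONDITIONED RECOVERY

### 3.1 Model and Optimal Rate

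Let $W=[w_1|\cdots|w_K]\in\mathbb R^{d\times K}$ have unit columns. For a support $S$ with linearly independent columns, set

$$\mathrm{ERC}(S;W)=1-\max_{j\notin S}\|W_S^\dagger w_j\|_1 .$$

A rank-deficient support counts as a failure. As in the source paper, $\mathcal R_\nu(W)=\Pr_{S\sim\nu}\{\mathrm{ERC}(S;W)>0\}$. For $1\le s\le K$, let $\nu_s$ be uniform on the $s$-subsets of $[K]$, and define

$$\mathcal R^*(d,K,s)=\max_W\mathcal R_{\nu_s}(W).$$

Randomly permuting the columns shows that every law on $s$-subsets admits a dictionary with rate at least $\mathcal R^*$. The uniform law is therefore the hardest one to design for. Logarithms are natural throughout.

### 3.2 Obstruction and Attainment

**Theorem 3.1 (Birthday obstruction).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $d\ge C_\varepsilon$, $1\le s\le d$, and*

$$\log K\ge C_\varepsilon\left(\frac ds+\log^3d\right),$$

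*then every unit-column $W\in\mathbb R^{d\times K}$ satisfies*

$$\mathcal R_{\nu_s}(W)\le e^{-s^2/(2d)}+\varepsilon .$$

Two constructions complement this bound. One gives each feature a sparse codeword. The other gives codewords to a set $F$ of features and hashes the remaining features onto $q$ arcs.

**Proposition 3.2 (Codes and arcs).** *Let $\nu$ be any law on supports of size at most $s$, and let $D\ge1$ be an integer.*

*(i) If $d\ge16sD$, some unit-column dictionary has $\mathcal R_\nu(W)\ge1-Ke^{-D/11}$.*

*(ii) Let $F\subseteq[K]$, write $r(S)=|S\setminus F|$, and suppose $q:=d-16sD\ge s$. Some unit-column dictionary has*

$$\mathcal R_\nu(W)\ge\left(1-(|F|+q)e^{-D/11}\right)\mathbb E_{S\sim\nu}\prod_{i=1}^{r(S)-1}\left(1-\frac iq\right).$$

With $F=\varnothing$, the second bound does not depend on $K$. Together these results determine the optimum on both sides of the scale $\log K\asymp d/s$.

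**Theorem 3.3 (Optimal rate).** *Let $d\to\infty$, with $1\le s\le d/\log^3d$ and $K\ge s$. Then*

$$
\mathcal R^*(d,K,s)=
\begin{cases}
1-o(1), & \text{if } s\log K\le d/200,\\[2pt]
e^{-s^2/(2d)}+o(1), & \text{if } s\log K/d\to\infty .
\end{cases}
$$

### 3.3 Capacity as a Corollary

Define the capacity at rate $p$ by $K_p(d,s)=\sup\{K\ge s:\mathcal R^*(d,K,s)\ge p\}$.

**Corollary 3.4 (Sharp capacity transition).** *Fix $p,\eta\in(0,1)$ and put $s_p=\sqrt{2d\log(1/p)}$. For all sufficiently large $d$,*

$$K_p(d,s)=\infty\qquad\text{if }1\le s\le(1-\eta)s_p,$$

*whereas*

$$\frac{d}{200s}\le\log K_p(d,s)\le C_{p,\eta}\,\frac ds\qquad\text{if }(1+\eta)s_p\le s\le \frac d{\log^3d}.$$

The source paper's support-specific certificate misses this capacity. Any support that it certifies has internal correlations below $1/(s-1)$ and active–inactive correlations below $1/s$, in absolute value. Hence the $n$ atoms that occur in certified supports have mutual coherence $\mu<1/(s-1)$. If $d\le(s-1)^2/2$, the bound $\mu^2\ge(n-d)/(d(n-1))$ of Welch (1974) forces $n\le2d$. The certified fraction is then at most $(2d/K)^s$.

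### 3.4 Frequent and Rare Features

The birthday law extends to nonuniform support laws, where only the rare features contribute to it.

**Theorem 3.5 (Optimal rate with an exchangeable tail).** *Let $F\subset[K]$. Let $\nu$ be a law on supports of size at most $s$ that is invariant under permutations of $[K]\setminus F$. Suppose that, as $d\to\infty$,*

$$s\log(|F|+d)=o(d),\qquad \frac{\log(K-|F|)}{\sqrt d}\to\infty .$$

*Then, with the maximum taken over unit-column dictionaries,*

$$\max_W\mathcal R_\nu(W)=\mathbb E_{S\sim\nu}\exp\left(-\frac{|S\setminus F|^2}{2d}\right)+o(1).$$

The features in $F$ may depend arbitrarily on one another and on the number of active rare features.

### 3.5 Scope and Order of the Argument

**Infinite capacity requires vanishing margins.** For an $s$-set with $\mathrm{ERC}(S;W)\ge\gamma>0$, let $v_S$ be the vector in its span with $W_S^\top v_S=\mathbf 1$. These vectors lie in the unit ball of the norm $\|W^\top v\|_\infty$ on the span of $W$, and they are $\gamma$-separated in that norm. By the usual volume comparison, there are at most $(1+2/\gamma)^d$ of them. The infinite-capacity phase is therefore a statement about noiseless recovery. This volume bound also becomes empty as $\gamma\to0$, so it cannot prove Theorem 3.1.

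**Basis pursuit is a different criterion.** Barvinok et al. (2013) construct centrally symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which almost all $s$-subsets of vertices span faces. Basis pursuit on a random signed support can thus succeed far beyond our obstruction.

**How the obstruction is proved.** Say that two atoms conflict if their pair fails the ERC. In any collection of atoms, choose a basis of maximum volume. The atoms that conflict with no basis atom form a *thick* set: relative to that basis, each remains identifiable under perturbations of polynomially small size.

If all thick sets are small, some basis atom conflicts with almost a $1/d$ fraction of the collection, or more. Repeating this observation gives the birthday bound with the correct constant.

It remains to exclude large thick sets, and a direct volume comparison loses a logarithm here. We instead build a noise vector from geometrically shrinking random sums of atoms. The ERC makes atoms decodable in this noise. Self-similarity, meanwhile, limits the information in a noisy sum to $O(d)$, which its summands must share. This gives $\log K=O(d/s+\log^3 d)$.

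## 4 CONCLUSION

For $s\le d/\log^3d$, the best support-conditioned rate falls from one to the birthday probability at the scale $\log K\asymp d/s$ and then stays there. Capacity at a fixed rate is infinite below an explicit multiple of $\sqrt d$ and exponential in $d/s$ above it. We have not determined the rate inside the window $s\log K=\Theta(d)$, or the constant in the finite-capacity exponent. For $s\gg d/\log^3d$, the term $\log^3d$ in Theorem 3.1 prevents our bounds from matching.

## A NOTATION AND KEY RELATIONS

A dictionary is any finite indexed family of unit vectors in $\mathbb R^d$. Write $G_{ij}=\langle w_i,w_j\rangle$, $E_S=\operatorname{span}\{w_i:i\in S\}$, and $S+i=S\cup\{i\}$.

A set $S$ is **good** if its columns are independent and $\|W_S^\dagger w_j\|_1<1$ for all $j\notin S$. The empty set is good. A set $A$ is **dominant** if it is good and $\sum_{l\in A\setminus\{k\}}|G_{kl}|\le1/2$ for every $k\in A$. A tuple has either property if its entries are distinct and form a set with that property.

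The **tolerance body** of atom $i$ is

$$U_i=\{v:\ |\langle v,w_j-w_i\rangle|\le1-G_{ij}\ \text{ for all }j\}.$$

It is convex and symmetric, and it contains $w_i$. A vector $v$ lies in $U_i$ exactly when $i$ maximizes $j\mapsto\langle w_i\pm v,w_j\rangle$ for both signs. Moreover,

$$v\in\tfrac34U_i,\quad w_j\ne w_i\quad\Longrightarrow\quad\langle w_i+v,\,w_i-w_j\rangle\ge\tfrac14(1-G_{ij})>0.\tag{A.1}$$

A set $Y$ of atoms with pairwise distinct vectors is **thick** if there are linearly independent vectors $b_1,\dots,b_{d'}$ such that the parallelepiped $B=\{\sum_a\beta_ab_a:|\beta_a|\le1\}$ satisfies

$$w_i\in B\quad\text{and}\quad d^{-1}B\subseteq U_i\qquad\text{for all }i\in Y.\tag{A.2}$$

Subsets of thick sets are thick.

We use the following form of Chernoff's bound. If $\Sigma$ is a sum of independent $[0,1]$-valued variables and $\mathbb E\Sigma\le\mu\le x$, then

$$\Pr\{\Sigma\ge x\}\le(e\mu/x)^x.\tag{A.3}$$

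## B AUXILIARY GEOMETRIC AND PROBABILISTIC LEMMAS

The first lemma is a form of Tropp's characterization of the ERC.

**Lemma B.1 (Maximum principle).** *(i) If $S$ is good and $0\ne v\in E_S$, every maximizer of $j\mapsto|\langle v,w_j\rangle|$ lies in $S$.*

*(ii) If $T$ is not good but has a good superset, some index $j(T)\notin T$ lies in every good superset of $T$.*

*Proof.* For $j\notin S$,

$$|\langle v,w_j\rangle|=|\langle W_S^\top v,W_S^\dagger w_j\rangle|<\|W_S^\top v\|_\infty .$$

This proves (i). In (ii), the columns of $T$ are independent, so some $j\notin T$ has $c=W_T^\dagger w_j$ with $\|c\|_1\ge1$. Choose $v\in E_T$ with $W_T^\top v\in\{\pm1\}^T$ matching the signs of $c$. Then $\langle v,w_j\rangle\ge1$, so some maximizer $j(T)$ lies outside $T$. Now apply (i) to any good superset. □

Subsets of good sets need not be good. By part (ii), however, an exception requires drawing one prescribed atom.

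**Lemma B.2 (Inheritance).** *Let $k=(k_1,\dots,k_t)$ consist of independent uniform draws from a set of $n$ atoms. Give each atom a label from a set of size $Q$, and let $A\subseteq[t]$ be a function of the labels of the draws. Then*

$$\Pr\{k\text{ is good and }k_A\text{ is not good}\}\le tQ/n .$$

*Proof.* On this event, $k_a=j(k_A)$ for some $a\notin A$. Given all the labels and $k_A$, each such $k_a$ is uniform on its label class. The reciprocal of the size of that class has expectation at most $Q/n$. Sum over $a$. □

**Lemma B.3 (Tolerated interference).** *(i) If $i\ne k$ and $\{i,k\}$ is good, then $w_k\in U_i$.*

*(ii) If $A$ is dominant, $i\notin A$, and $A+i$ is good, then $\sum_{k\in A}w_k\in6U_i$.*

*Proof.* For (i), the vector $y=w_i\pm w_k$ satisfies $\langle y,w_i\rangle=|\langle y,w_k\rangle|$. By Lemma B.1, $i$ maximizes $\langle y,w_j\rangle$ over all $j$.

For (ii), assume $A\ne\varnothing$. Put $v=\sum_{k\in A}w_k$ and $c=W_A^\dagger w_i$, so that $\|W_A^\top v\|_\infty\le3/2$ and $\|c\|_1<1$. Fix $k\in A$ and $\sigma\in\{\pm1\}$, and let $u=1-\sigma c_k$. Since $\sum_{l\ne k}|c_l|\le u$,

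$$|\langle v,w_i-\sigma w_k\rangle|\le\tfrac32\|c-\sigma e_k\|_1\le3u,$$

$$1-\sigma G_{ik}=u-\sigma\sum_{l\ne k}c_lG_{kl}\ge u/2 .$$

Hence $y=w_i\pm v/6$ satisfies $\langle y,w_i\rangle\ge|\langle y,w_k\rangle|$ for every $k\in A$. Lemma B.1, applied to $A+i$, extends this inequality to all atoms. □

Let $P$ be the orthogonal projection onto $E_{T_0}$, and put $z_j=(I-P)w_j$. The **contraction** of $W$ by $T_0$ is the dictionary $X$ with atoms $x_j=z_j/\|z_j\|$ for $j\notin T_0$. The next lemma is essentially due to Soussen et al. (2013, Lemmas 1 and 2). We include a short proof.

**Lemma B.4 (Contraction).** *If $S=T_0\sqcup T$ is good for $W$, then $X$ is well defined and $T$ is good for $X$.*

*Proof.* The vectors $z_l$, $l\in T$, are independent. Fix $j\notin S$ and put $c=W_S^\dagger w_j$. The vectors $(\|Pw_l\|,\|z_l\|)\in\mathbb R^2$ have unit length, so the triangle inequality gives

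$$\Big(\sum_{l\in S}|c_l|\,\|Pw_l\|\Big)^2+\Big(\sum_{l\in T}|c_l|\,\|z_l\|\Big)^2\le\|c\|_1^2<1 .$$

Since $Pw_j=\sum_{l\in S}c_lPw_l$, the first term is at least $1-\|z_j\|^2$. Therefore $\sum_{l\in T}|c_l|\|z_l\|<\|z_j\|$, and in particular $z_j\ne0$. The projection of $z_j$ onto the span of $\{z_l:l\in T\}$ is $\sum_{l\in T}c_lz_l$. The last inequality thus says that $\|X_T^\dagger x_j\|_1<1$. □

**Lemma B.5 (Random contraction decorrelates).** *Let $T_0$ be a uniform $s_0$-subset of $[K]$, and let $V=\{k\notin T_0:T_0+k\text{ is good}\}$. Then*

$$\mathbb E\sum_{k,l\in V}|\langle x_k,x_l\rangle|\le\frac{K(K-s_0)}{s_0+1}.$$

*Proof.* For $k\in V$, the number $\alpha_{kl}=\langle z_k,z_l\rangle/\|z_k\|^2$ is the $k$-th coordinate of $W_{T_0+k}^\dagger w_l$. For $k,l\in V$,

$$|\langle x_k,x_l\rangle|=\sqrt{|\alpha_{kl}\alpha_{lk}|}\le\tfrac12(|\alpha_{kl}|+|\alpha_{lk}|).$$

Grouping the pairs $(T_0,k)$ by the good set $S=T_0+k$ gives

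$$\sum_{T_0}\sum_{k\in V}\sum_{l\in[K]}|\alpha_{kl}|=\sum_{\substack{S\text{ good}\\|S|=s_0+1}}\ \sum_{l\in[K]}\|W_S^\dagger w_l\|_1\le K\binom K{s_0+1}.$$

Divide by $\binom K{s_0}$. □

## C COUNTING WHEN THICK SETS ARE SMALL

Two distinct atoms **conflict** if they do not form a good pair.

**Lemma C.1 (Birthday count).** *Let $d\ge2$, and let $V$ be a set of at most $K$ atoms with pairwise distinct vectors. Suppose every thick subset of $V$ has size at most an integer $n_0\le K$. Then the number of ordered $s$-tuples of distinct, pairwise nonconflicting atoms of $V$ is at most*

$$K^s\,\mathbb E\,(1-1/d)^{\binom\zeta2},\qquad \zeta\sim\operatorname{Bin}(s,1-n_0/K).$$

*Proof.* Let $V'\subseteq V$ have $x:=|V'|-n_0\ge1$. Among its atoms, choose a basis $b_1,\dots,b_{d'}$ of its span with maximum volume. By Cramer's rule, every atom of $V'$ lies in the associated parallelepiped $B$.

Suppose $i\in V'$ conflicts with no basis atom. Then every $b_a$ lies in $U_i$, by Lemma B.3(i) and the fact that $w_i\in U_i$. Convexity and symmetry give $d^{-1}B\subseteq U_i$. Such atoms $i$ therefore form a thick set, so at least $x$ atoms of $V'$ conflict with a basis atom. Hence some atom has at least $x/d$ conflicts within $V'$.

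Put $\lambda=1-1/d$ and define, for $x\ge0$,

$$\Phi_s(x)=\sum_{a=0}^s\frac{x^a}{a!}\,\frac{n_0^{s-a}}{(s-a)!}\,\lambda^{\binom a2}.$$

These functions are nondecreasing, $\Phi_0=1$, and $\Phi_s'(x)=\Phi_{s-1}(\lambda x)$.

We claim that, for all $s$, every $V'\subseteq V$ has at most $\Phi_s((|V'|-n_0)_+)$ conflict-free $s$-subsets. The claim is clear if $s=0$ or $|V'|\le n_0$. Otherwise, split the subsets according to whether they contain the atom found above. Induction on $|V'|$ bounds their number by

$$\Phi_s(x-1)+\Phi_{s-1}\big((x-1-x/d)_+\big)\le\Phi_s(x-1)+\int_{x-1}^x\Phi_{s-1}(\lambda u)\,du=\Phi_s(x).$$

This proves the claim. Finally, $s!\,\Phi_s(K-n_0)$ is the stated bound. □

## D AN ENTROPY BOUND FOR THICK SETS

**Proposition D.1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge C_0$, let $Y$ be a thick set of $n\ge1$ atoms, and let $t$ be an integer with $\log^2d\le t\le d$. Suppose that*

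*(a) $n^{-1}\sum_{l\in Y}|G_{kl}|\le1/(100t)$ for every $k\in Y$;*

*(b) $t$ independent uniform draws from $Y$ form a good tuple with probability at least $1/2$.*

*Then $\log n\le C_0(d/t+\log^3d)$.*

*Proof.* We form twelve sums that share one atom and add noise to each. The shared atom can be decoded from their average, although each noisy sum carries little information about it. All draws below are independent and uniform on $Y$. Implied constants are absolute, and $o(1)$ refers to $d\to\infty$.

**Step 1: labels and block size.** Put $\kappa=1/(24\log d)$. Label each atom by its signs against $u$ independent standard Gaussian vectors. Atoms $k$ and $l$ disagree in each sign with probability $\arccos(G_{kl})/\pi$. Let $\widehat G_{kl}$ be the cosine of $\pi$ times their fraction of disagreements. By Hoeffding's inequality,

$$\Pr\{|\widehat G_{kl}-G_{kl}|>\kappa\}\le2e^{-2u\kappa^2/\pi^2}\le d^{-3}$$

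for a suitable $u=O(\log^3d)$. By averaging, fix the Gaussian vectors so that the error exceeds $\kappa$ on at most a $d^{-3}$ fraction of $Y^2$.

There are $Q=2^u$ labels. We may assume $n\ge Qd^3$, since otherwise the conclusion holds. Each use of Lemma B.2 with at most $d$ draws then costs probability at most $d^{-2}$.

Let $\phi_m$ be the probability that $m$ draws are good. By Lemma B.2, the probability that the first $m$ draws are good and the first $m+1$ are not is at most $\phi_m-\phi_{m+1}+d^{-2}$. Summing over the integers in $[t/24,t/12]$, we find an $m$ in that range with

$$\Pr\{\text{the first }m\text{ draws are good and the first }m+1\text{ are not}\}=O(1/t).\tag{D.1}$$

**Step 2: twelve overlapping sums.** Take a position $0$ and twelve disjoint blocks $J_1,\dots,J_{12}$, each with $m-1$ further positions. There are at most $t$ positions in all. Draw an atom $k_a$ at each position $a$, and let $\Xi$ be the list of their labels. In this step, abbreviate $G_{k_ak_b}$ to $G_{ab}$, and similarly for $\widehat G$.

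Retain position $a$ if

$$\sum_{b\ne a}|\widehat G_{ab}|\,\mathbf 1\{|\widehat G_{ab}|\ge2\kappa\}\le\tfrac18 .$$

The set $A$ of retained positions is a function of $\Xi$, and the rule treats all positions symmetrically. For $g=1,\dots,12$, put $A_g=A\cap(J_g+0)$ and

$$Z_g=\begin{cases}\sum_{a\in A_g}w_{k_a},&\text{if }k_{J_g+0}\text{ is good and }k_{A_g}\text{ is dominant},\\0,&\text{otherwise.}\end{cases}$$

These vectors have a common law. Let $Z$ denote a vector with that law.

Consider the following four events.

1. All distinct positions satisfy $|\widehat G_{ab}-G_{ab}|\le\kappa$. This fails with probability at most $t^2d^{-3}=o(1)$.
2. We have $\sum_{b\ne0}|G_{0b}|\le1/16$. By (a) and Markov's inequality, this fails with probability at most $0.16$.
3. Every position $a$ satisfies $\sum_{b\ne a}|G_{ab}|\mathbf 1\{|G_{ab}|\le3\kappa\}\le1/4$. To bound the failure probability, condition on $k_a$ and divide the summands by $3\kappa$. Apply (A.3) with $\mu=1/(300\kappa)$ and $x=1/(12\kappa)=2\log d$. A union bound gives $t(e/25)^{2\log d}=o(1)$.
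4. The whole tuple is good, as are its subtuples indexed by $A$, by $A\setminus\{0\}$, and by every $J_g+0$ and $A_g$. By (b) and Lemma B.2, this fails with probability at most $1/2+o(1)$.

Suppose all four events occur. An entry with $|\widehat G_{ab}|\ge2\kappa$ has $|\widehat G_{ab}|\le2|G_{ab}|$, so position $0$ is retained. An entry with $|G_{ab}|>3\kappa$ has $|\widehat G_{ab}|\ge\frac23|G_{ab}|>2\kappa$. Hence every retained position $a$ satisfies

$$\sum_{b\ne a}|G_{ab}|\le\tfrac3{16}+\tfrac14<\tfrac12 .$$

The tuples $k_{A_g}$ and $k_{A\setminus\{0\}}$ are therefore dominant. By Lemma B.3(ii), with probability at least $0.34-o(1)$,

$$\frac1{12}\sum_{g=1}^{12}Z_g=w_{k_0}+\frac1{12}\sum_{a\in A\setminus\{0\}}w_{k_a}\ \in\ w_{k_0}+\tfrac12U_{k_0}.\tag{D.2}$$

We also need a fresh independent draw $i$ to tolerate $Z$:

$$\Pr\{Z\notin6U_i\}=O(1/t).\tag{D.3}$$

If $Z_1\ne0$, then $k_{J_1+0}$ is good and $k_{A_1}$ is dominant. By (D.1), outside an event of probability $O(1/t)$, the tuple $(k_{J_1+0},i)$ is then good as well. Apply Lemma B.2 conditionally on the draws in the other blocks. Outside a further event of probability at most $d^{-2}$, it shows that $(k_{A_1},i)$ is good. Lemma B.3(ii) now gives (D.3).

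**Step 3: self-similar noise.** Let $B$ be the parallelepiped in (A.2). Write $h$ for differential entropy in its span, which has dimension $d'\le d$. Let $N_0$ be uniform on $B/(4d)$, and set

$$N_{\ell+1}=\frac{Z^{(\ell)}+N_\ell}{25},$$

where the $Z^{(\ell)}$ are independent copies of $Z$, also independent of $N_0$. Since $Z\in dB$, every $N_\ell$ lies in $dB$. Each has a bounded density, so its entropy is finite. Scaling gives

$$h(Z^{(\ell)}+N_\ell)-h(N_\ell)=h(N_{\ell+1})-h(N_\ell)+d'\log25 .$$

Sum over $0\le\ell<L:=\lceil\log(4d^2)\rceil$. The differences on the right telescope to

$$h(N_L)-h(N_0)\le\log\frac{\operatorname{vol}(dB)}{\operatorname{vol}(B/(4d))}\le d'L .$$

Consequently some $N=N_\ell$ with $\ell<L$ satisfies, for an independent $Z$,

$$h(Z+N)-h(N)\le d'(1+\log25)\le5d.\tag{D.4}$$

By thickness, $N_0\in\frac14U_i$ for every $i\in Y$. Since $(6+\frac14)/25=\frac14$, this inclusion persists as long as each $Z^{(\ell)}$ lies in $6U_i$. For an independent draw $i$, (D.3) and $t\ge\log^2d$ give

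$$\Pr\{N\notin\tfrac14U_i\}=O(L/t)=o(1).\tag{D.5}$$

**Step 4: information about the shared atom.** Let $y_g=Z_g+N^{(g)}$, where the $N^{(g)}$ are copies of $N$ independent of one another and of all the $k_a$. Write $y=(y_1,\dots,y_{12})$.

By (D.2) and (D.5), the average of the $y_g$ lies in $w_{k_0}+\frac34U_{k_0}$ with probability at least $1/4$ when $d$ is large. In that case, (A.1) identifies $k_0$ as the unique atom of $Y$ with the largest inner product with this average. Fano's inequality yields

$$I(k_0;y)\ge\tfrac14\log n-\log2.\tag{D.6}$$

For an upper bound, note that $Z_g$ is a function of $\Xi$, $k_0$, and $k_{J_g}$. The draws remain independent given $\Xi$, so the $y_g$ are independent given $(\Xi,k_0)$. Thus

$$I(k_0;y)\le I(k_0;\Xi)+I(k_0;y\mid\Xi)\le\log Q+\sum_{g=1}^{12}I(k_0;y_g\mid\Xi).\tag{D.7}$$

Permuting the draws within $J_g+0$ leaves $Z_g$ unchanged and only permutes the entries of $\Xi$. Hence $I(k_a;y_g\mid\Xi)$ is the same for all $m$ positions $a\in J_g+0$. Conditional independence of the draws and (D.4) give

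$$m\,I(k_0;y_g\mid\Xi)\le I(k_{J_g+0};y_g\mid\Xi)=h(y_g\mid\Xi)-h(N)\le h(y_g)-h(N)\le5d .$$

Combining this with (D.6), (D.7), and $m\ge t/24$, we obtain

$$\tfrac14\log n\le\log2+\log Q+1440\,d/t .$$

Since $\log Q=O(\log^3d)$, the proposition follows. □

## E PROOFS FOR THE OPTIMAL RATE AND CAPACITY

### E.1 Proof of Theorem 3.1

Fix $0<\varepsilon\le1/10$. It suffices to prove the bound with error $8\varepsilon$. The bound is trivial for $s<\sqrt{\varepsilon d}$, so assume $s\ge\sqrt{\varepsilon d}$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly over the remaining parameters with $\varepsilon$ fixed. We take $C_\varepsilon\ge1$, so $d^3/K=o(1)$. In particular, sampling $s$ atoms with and without replacement differ by $o(1)$ in total variation.

**Reduction by contraction.** Put $s_0=\lceil\varepsilon s\rceil$, $s_1=s-s_0$, and $K'=K-s_0\ge K/2$. Draw the support as $S=T_0\sqcup T$, where $T_0$ is a uniform $s_0$-set and $T$ is a uniform $s_1$-subset of its complement. Define $V$ as in Lemma B.5.

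By Lemma B.2, the probability that $S$ is good and $T\not\subseteq V$ is $o(1)$. By Lemma B.5 and Markov's inequality, with probability at least $1-\varepsilon$,

$$\sum_{k,l\in V}|\langle x_k,x_l\rangle|\le\frac{2K'^2}{\varepsilon^2s}.\tag{E.1}$$

Fix $T_0$ satisfying (E.1) with $V\ne\varnothing$, and work in the contracted dictionary $X$. Each singleton in $V$ is good for $X$ by Lemma B.4, so the atoms of $V$ have distinct vectors.

Let $\mathcal G$ be the event that $s_1$ independent uniform atoms of $X$ all lie in $V$ and form a good tuple. By Lemma B.4, it is enough to prove

$$\Pr(\mathcal G)\le e^{-s^2/(2d)}+6\varepsilon+o(1).\tag{E.2}$$

**Case 1: every thick subset of $V$ has size at most $\varepsilon K'$.** By Lemma B.2, the probability that $\mathcal G$ occurs and two draws conflict is $o(1)$. Lemma C.1 gives

$$\Pr(\mathcal G)\le\mathbb E(1-1/d)^{\binom\zeta2}+o(1),\qquad\zeta\sim\operatorname{Bin}\big(s_1,\,1-\lfloor\varepsilon K'\rfloor/K'\big).$$

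We have $\mathbb E\zeta\ge(1-2\varepsilon)s-1$. By Chebyshev's inequality, $\zeta-1\ge(1-3\varepsilon)s$ with probability $1-o(1)$. Hence

$$\Pr(\mathcal G)\le e^{-(1-6\varepsilon)s^2/(2d)}+o(1).$$

For $x\ge0$, we have $e^{-(1-6\varepsilon)x}-e^{-x}\le6\varepsilon xe^{-0.4x}\le6\varepsilon$. This proves (E.2).

**Case 2: some thick subset of $V$ has more than $\varepsilon K'$ atoms.** By (E.1), at most $\varepsilon K'/2$ atoms $k\in V$ have $\sum_{l\in V}|\langle x_k,x_l\rangle|>4K'/(\varepsilon^3s)$. Removing them leaves a thick set $Y$ of size $n\ge\varepsilon K'/2$ with

$$\frac1n\sum_{l\in Y}|\langle x_k,x_l\rangle|\le\frac8{\varepsilon^4s}\qquad\text{for all }k\in Y.$$

Set $t=\lfloor\varepsilon^4s/800\rfloor$. For large $d$ we have $\log^2d\le t\le d$, and hypothesis (a) of Proposition D.1 holds. For sufficiently large $C_\varepsilon$, the conclusion of that proposition fails. Therefore $t$ independent draws from $Y$ are good with probability less than $1/2$.

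With probability $1-o(1)$, at least $\varepsilon s/4$ of the $s_1$ draws lie in $Y$. Put $M=\lceil1/\varepsilon\rceil$, so that $Mt\le\varepsilon s/4$. Split the first $Mt$ draws that lie in $Y$ into $M$ blocks of size $t$. Given which draws lie in $Y$, these blocks are independent uniform samples from $Y$. They are all good with probability at most $2^{-M}\le\varepsilon$.

Apply Lemma B.2 with membership in $Y$ as the label. It shows that the probability that $\mathcal G$ occurs and some block is not good is $o(1)$. Thus $\Pr(\mathcal G)\le\varepsilon+o(1)$, which again proves (E.2).

Averaging over $T_0$ gives $\mathcal R_{\nu_s}(W)\le e^{-s^2/(2d)}+7\varepsilon+o(1)$, as required. □

### E.2 Proof of Proposition 3.2

For each part we construct a random dictionary and bound the probability that a fixed support is good. Averaging over $\nu$ then yields a deterministic dictionary with the stated rate.

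**Codes.** Split $16sD$ coordinates into $D$ blocks of size $16s$. For each index $a$ in a finite set $\mathcal J$, choose one coordinate in every block, independently and uniformly. Let $u_a$ equal $D^{-1/2}$ on these coordinates and zero elsewhere.

Fix $S'\subseteq\mathcal J$ with $|S'|\le s$. Given $u_a$, the variable $D\sum_{b\in S'\setminus\{a\}}\langle u_a,u_b\rangle$ is binomial with mean at most $D/16$. By (A.3), it reaches $D/4$ with probability at most $(e/4)^{D/4}\le e^{-D/11}$. So, with probability at least $1-|\mathcal J|e^{-D/11}$,

$$\sum_{b\in S'\setminus\{a\}}|\langle u_a,u_b\rangle|\le\tfrac14\qquad\text{for all }a\in\mathcal J.\tag{E.3}$$

For (i), take $\mathcal J=[K]$, $w_j=u_j$, and $S'=S$. Under (E.3), the Neumann series gives $\|(W_S^\top W_S)^{-1}\|_{1\to1}\le4/3$. Hence $\|W_S^\dagger w_j\|_1\le1/3$ for all $j\notin S$.

**Arcs.** For (ii), take $\mathcal J=F\sqcup[q]$, and let $e_1,\dots,e_q$ be the remaining coordinate vectors. For $j\in F$, put $a(j)=j$ and $w_j=u_j$. For $j\notin F$, choose $a(j)\in[q]$ independently and uniformly, and put

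$$w_j=\cos\theta_j\,u_{a(j)}+\sin\theta_j\,e_{a(j)},\qquad\theta_j=4^{-j}.$$

The map $a$ is injective on $S$ with probability $\prod_{i=1}^{r(S)-1}(1-i/q)$, independently of the code. Suppose it is injective on $S$ and (E.3) holds for $S'=a(S)$. We show that $S$ is good.

When $a(i)\ne a(j)$, we have $|G_{ij}|\le\langle u_{a(i)},u_{a(j)}\rangle$. As before, this gives $\|(W_S^\top W_S)^{-1}\|_{1\to1}\le4/3$, and $\|W_S^\dagger w_j\|_1\le1/3$ whenever $a(j)\notin a(S)$.

It remains to treat an atom $j\notin S$ on the same arc as some $i\in S$. Put $\delta=\theta_j-\theta_i$ and

$$v=-\sin\theta_i\,u_{a(i)}+\cos\theta_i\,e_{a(i)},$$

so that $w_j=\cos\delta\,w_i+\sin\delta\,v$. Since $v\perp w_i$, (E.3) gives $\|W_S^\top v\|_1\le\theta_i/4$, and hence $\|W_S^\dagger v\|_1\le\theta_i/3$. The choice of angles ensures $3\theta_i/4\le|\delta|<1/4$, so $\theta_i/3<\tan(|\delta|/2)$. Therefore

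$$\|W_S^\dagger w_j\|_1\le\cos\delta+\frac{\theta_i}3\sin|\delta|<\cos\delta+\tan(|\delta|/2)\sin|\delta|=1 .\qquad\square$$

### E.3 Proof of Theorem 3.3 and Corollary 3.4

If $s\log K\le d/200$, apply Proposition 3.2(i) with $D=\lfloor d/(16s)\rfloor$. The failure rate is at most

$$\exp\left(\frac d{200s}-\frac d{176s}+\frac1{11}\right)=o(1),$$

because $d/s\ge\log^3d$. Rounding $e^{d/(200s)}$ up to an integer at most doubles this bound. This proves the first case of the theorem and the lower bound on $\log K_p$.

Next apply Proposition 3.2(ii) with $F=\varnothing$ and $D=\lceil44\log d\rceil$. Then $q=(1-o(1))d$ and $qe^{-D/11}\le d^{-3}$. Since $s=o(d)$, uniformly for $0\le r\le s$,

$$\prod_{i=1}^{r-1}\left(1-\frac iq\right)=\exp\left(-(1+o(1))\frac{r(r-1)}{2d}\right)=e^{-r^2/(2d)}+o(1).\tag{E.4}$$

Thus $\mathcal R^*\ge e^{-s^2/(2d)}-o(1)$, uniformly in $K\ge s$. When $s\log K/d\to\infty$, Theorem 3.1 applies for every fixed $\varepsilon$, because $\log^3d\le d/s$. This proves the second case of the theorem.

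If $s\le(1-\eta)s_p$, then $e^{-s^2/(2d)}\ge p^{(1-\eta)^2}>p$, so $K_p=\infty$ for large $d$. If $s\ge(1+\eta)s_p$, then $e^{-s^2/(2d)}\le p^{(1+\eta)^2}<p$. Theorem 3.1 with $\varepsilon=(p-p^{(1+\eta)^2})/2$ then gives $\log K_p\le2C_\varepsilon d/s$. □

### E.4 Proof of Theorem 3.5

For the lower bound, apply Proposition 3.2(ii) with $D=\lceil44\log(|F|+d)\rceil$. The first hypothesis gives $q=(1-o(1))d$ and $s=o(d)$. The prefactor is $1-o(1)$, and (E.4) applies.

For the upper bound, fix $W$ and $\varepsilon>0$. Condition on $T_0=S\cap F$ and $r=|S\setminus F|$. By invariance, $S\setminus F$ is then a uniform $r$-subset of $[K]\setminus F$. We claim that the conditional recovery rate is at most $e^{-r^2/(2d)}+\varepsilon$ for large $d$, uniformly in $T_0$ and $r$.

The claim is trivial if $r<\sqrt{\varepsilon d}$ or if $T_0$ has no good superset. Otherwise, contract by $T_0$ and delete the remaining atoms of $F$. Deleting inactive atoms preserves goodness, so Lemma B.4 bounds the conditional rate by $\mathcal R^*(d,K-|F|,r)$. Since $d/r+\log^3d=O_\varepsilon(\sqrt d)$, the second hypothesis allows us to apply Theorem 3.1, which proves the claim. Average over $T_0$ and $r$, and let $\varepsilon\to0$. □
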